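# Communication-Optimal Estimation of the Low Tubal Rank Support Tensor Machine

Claude

*Autonomous unpublished manuscript*

**Abstract:** The support tensor machine with a coefficient of low tubal rank has a distributed estimator that is nearly as accurate as the pooled one. The known guarantee requires large local samples and few machines, loses a logarithmic factor, and has every machine transmit a full $I_1\times I_2\times I_3$ gradient. This article removes these limitations and determines how much communication the problem needs. Let $I_1\ge I_2$, let $r$ bound the tubal rank, and let $N$ observations be divided among $m$ machines. We construct an estimator of tubal rank at most $r$ that attains the minimax squared error $rI_1I_3/N$ for every $m$ and every local sample size. Apart from one initial message, it uses an average of $O(rI_3\{I_1+I_2\log(eI_2/r)\})$ bits per machine, in polylogarithmically many rounds. Once $m$ exceeds a threshold that is at most logarithmic in the dimension, a matching lower bound holds for all interactive protocols. For square slices, a bounded number of rounds forces a polynomially larger cost.

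*Key words and phrases:* Communication complexity; Distributed estimator; Low tubal rank; Minimax rate; Support tensor machine.

## 1. Introduction

Images and other array-valued predictors are often stored at sites that cannot pool their records. A linear classifier for such data has $I_1I_2I_3$ coefficients. If the coefficient tensor has tubal rank $r$ (Kilmer and Martin, 2011) and $I_1\ge I_2$, the number of free parameters is only of order
$$k=rI_1I_3 .$$
It is natural to ask whether the communication between the sites can shrink in the same proportion.

Song et al. (2025) studied this model with a smoothed hinge loss and a tubal nuclear norm (t-TNN) penalty. They considered $m$ machines with $n$ observations each, $N=mn$, and applied the surrogate likelihood method of Jordan et al. (2019). Their Theorem 4 and Corollary 4 give squared error $O_p(k\log N/N)$, and their Theorem 5 gives tubal rank $O(r)$. Up to logarithms, their condition (3.12) requires
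$$m\lesssim \min\{n/(rk),\ n^2/k^4\}.$$
Each machine sends $I_1I_2I_3$ real numbers.

Related estimators for matrices are due to Xu et al. (2024) and Wang et al. (2025). Iterative methods relax the restriction on $m$ (Wang et al., 2019; Fan et al., 2023; Hu et al., 2026), but they still send messages of at least the ambient dimension. Shorter messages are used by Zheng et al. (2018) and Vogels et al. (2019), who distribute the power method, and by Acharya et al. (2019), who bound the excess risk over norm balls. These works do not give the estimation rate $k/N$.

Known lower bounds for Gaussian means (Braverman et al., 2016; Barnes et al., 2020) charge each machine a constant number of bits per free parameter. For low-rank problems, an additional logarithm appears when algorithms are restricted to matrix-vector products (Simchowitz et al., 2018). Kacham and Woodruff (2023) prove a related bound on rounds for linear measurements. Neither result covers arbitrary messages.

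We show that the cost per machine is
$$K=rI_3\{I_1+I_2\log(eI_2/r)\}.$$
The contributions are as follows.

(1) Theorem 1 gives squared error $O(k/N)$ and tubal rank at most $r$, with no condition on $m$ or $n$. The total communication is $O\{mK+k\log(2+n/k)\}$ bits. The curvature condition is the cone condition of Song et al. (2025), and the unsmoothed hinge loss is allowed. The estimator differs from theirs and uses more rounds.

(2) Theorem 2 and Corollary 2 show that both the rate and the number of bits are optimal up to constants, jointly in $r,I_1,I_2,I_3,m$ and $N$. For square slices they also show that additional rounds are necessary to reach this cost.

Section 2 constructs the estimator and states its properties. Section 3 gives the lower bounds, and Section 4 discusses what remains open. The proofs are in the Appendix.

**Notation.** Transposing the frontal slices if necessary, assume $I_1\ge I_2\ge r\ge1$. Let $\mathcal B_{[f]}$, $f\in\mathbb Z/I_3\mathbb Z$, be the frontal slices of $\mathcal B$ after the unitary Fourier transform along the third mode. Then
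$$\mathrm{rank_t}(\mathcal B)=\max_f\mathrm{rank}(\mathcal B_{[f]}),\qquad \|\mathcal B\|_*=I_3^{-1/2}\sum_f\|\mathcal B_{[f]}\|_* .$$
For a matrix $A$, let $\|A\|_{(p)}^2$ be the sum of its $p$ largest squared singular values, and let $\widetilde A=\begin{pmatrix}0&A\\A^{\mathsf H}&0\end{pmatrix}$.

For $\theta=(\beta,\mathcal B)$, the Euclidean norm is $\|\theta\|$, and the tubal rank and t-TNN are those of $\mathcal B$. Put $\|\theta\|_{(p)}^2=\beta^2+\sum_f\|\mathcal B_{[f]}\|_{(p)}^2$. The truncated t-SVD $[\theta]_p$ is a nearest point of tubal rank at most $p$. If $\mathrm{rank_t}(\theta')\le p$, then
$$|\langle\theta,\theta'\rangle|\le\|\theta\|_{(p)}\|\theta'\|,\qquad \|[\theta]_p-\theta'\|\le2\|\theta-\theta'\|. \tag{1.1}$$
The positive constants $c,C$ may change from line to line. They never depend on $r$, the dimensions or the sample sizes.

## 2. Distributed support tensor machine with compressed gradients

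### 2.1 Model and estimation

Each machine holds $n$ independent copies of $(y,\mathcal X)\in\{-1,1\}\times\mathbb R^{I_1\times I_2\times I_3}$. For $h\ge0$, let $L_h(t)=\mathbb E(1-t+h\xi)_+$, where $\xi$ has the Gaussian or the Epanechnikov density. Thus $L_0$ is the hinge loss, for which we set $L_0'(t)=-1\{t<1\}$. The target $\theta^*=(\beta^*,\mathcal B^*)$ minimizes
$$F(\theta)=\mathbb E\,L_h\{y(\beta+\langle\mathcal B,\mathcal X\rangle)\}.$$

Communication follows the blackboard model. In each round, every machine writes a binary string that all machines can read. The string depends on its own sample, the earlier rounds, and public or private random numbers. It belongs to a prefix-free set determined by the earlier rounds and the public random numbers; this set may consist of the empty string. The estimator is computed from the board and the public random numbers. Bounds on bits and rounds must hold for every realization.

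The estimator is built from the three routines below. The constants $a,\eta,T_0,\Lambda,p,\Gamma,c_0,C_0,C_1$ are fixed in Appendix S2.

**Summing vectors.** Suppose $J$ machines hold $w_1,\dots,w_J\in\mathbb C^D$, and let $\zeta>0$ be a noise level. We use subtractive dithering (Schuchman, 1964) with a random phase. Put $\delta=\zeta/\sqrt{JD}$. Draw a public uniform angle $\phi$, and public vectors $u_j$ whose real and imaginary coordinates are independent and uniform on $[-1/2,1/2]$.

Machine $j$ rounds the real and imaginary coordinates of $e^{-\mathrm i\phi}w_j/\delta+u_j$ to integers, obtaining $w_j'$. It writes each integer $z$ with $|z|+2$ bits. The output is $e^{\mathrm i\phi}\delta\sum_j(w_j'-u_j)$.

**Compressing a gradient.** Algorithm 1 finds the leading right singular directions of a gradient from a sketch with $O(I_2)$ rows. It then transmits the gradient along those directions only.

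**Algorithm 1** Compressed gradient at $\theta$ and scale $\epsilon$.

1. Take the next $n_0=\lceil C_1k/\epsilon^2\rceil$ unused observations, which lie on $J$ machines. Over its share, machine $j$ computes
$$g_j=n_0^{-1}\sum_i L_h'\{y_i(\beta+\langle\mathcal B,\mathcal X_i\rangle)\}\,y_i\,(1,\mathcal X_i).$$
Let $g=\sum_jg_j$, and let $G_{jf}$ and $G_f$ be the Fourier slices of $g_j$ and $g$. Draw a public $\Lambda I_2\times I_1$ matrix $\Omega$ of independent complex Gaussians with variance $1/(\Lambda I_2)$. All sums below use $\zeta=c_0\epsilon$.

2. (Length check.) Machine $j$ computes
$$z_j=\frac{\sqrt J}{\epsilon}\Big\{\Big(\sum_f\|\Omega G_{jf}\|_{(r)}^2\Big)^{1/2}+\|g_j\|_{((p+4\Lambda)r)}\Big\}.$$
In rounds $v=0,1,\dots$ it writes $1\{z_j>2^v\}$, stopping after its first zero. Abort as soon as the running total of $2^v\#\{j:z_j>2^v\}$ exceeds $\Gamma J$.

3. Set $P_{f,0}=0$ and $T_1=\lceil2+\log\{(\Lambda+1)I_2/r\}\rceil$. For $u=0,\dots,\Lambda-1$, do the following for all $f$ together.
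   - Let $A=\Omega G_f(\mathrm{Id}-P_{f,u})$. Draw a public Haar matrix $X_0\in\mathbb C^{(\Lambda+1)I_2\times r}$ with orthonormal columns.
   - For $0\le t<T_1$, compute $Y_t=\widetilde AX_t+\text{noise}$, with one call of the summing routine for all slices. Let $X_{t+1}$ have $r$ orthonormal columns whose span contains the range of $Y_t$.
   - Draw $t$ uniformly from $\{0,\dots,T_1-1\}$. Let $P_{f,u+1}$ project onto the span of the range of $P_{f,u}$ and the columns of the lower $I_2\times r$ blocks of $X_t$ and $Y_t$.

4. Let $P_f$ project onto the sum of the ranges of $P_{f,\Lambda}$, $\overline{P_{-f,\Lambda}}$ and $\mathcal B_{[f]}^{\mathsf H}$. Let $\mathsf P$ keep the intercept and multiply slice $f$ on the right by $P_f$. This is an orthogonal projection of the real parameter space. Sum the vectors $\mathsf Pg_j$ in a real orthonormal basis of its range, and return the real part $\widehat g$.

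**Running a trial.** A trial at scale $\epsilon$ starts at a point $\theta_0$ and sets $\lambda=a\epsilon$. For $t=0,\dots,T_0$, it obtains $\widehat g_t$ from Algorithm 1 at $\theta_t$ and computes
$$\theta_{t+1}=\operatorname*{argmin}_\theta\Big\{\frac1{2\eta}\|\theta-\theta_t+\eta\widehat g_t\|^2+\frac{\lambda}{\sqrt r}\|\theta\|_*\Big\}. \tag{2.1}$$
This step is tensor singular value thresholding (Lu et al., 2020, Theorem 4.2), which does not increase the tubal rank of $\theta_t-\eta\widehat g_t$. The trial returns $T_0^{-1}\sum_{t=1}^{T_0}\theta_t$, or nothing if a length check aborts.

**Algorithm 2** Distributed estimator with starting point $\theta_{\rm in}$, radius $R$ and confidence parameter $\ell\ge1$.

1. Put $\epsilon_i=2^i(C_0k\ell/N)^{1/2}$. If $\epsilon_0\ge R$, return $\theta_{\rm in}$. Otherwise put $i_1=\lceil\log_2(R/\epsilon_0)\rceil$ and start from $\theta_{\rm in}$.

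2. In stage $i=i_1,\dots,1$, run $\nu_i=\lceil7(i+\ell)\rceil$ trials in parallel from the current point, at scale $\epsilon_i$. Select a result that has more than $\nu_i/2$ results within distance $\epsilon_i/12$, and truncate it to tubal rank $r$. Move to this point if it exists and lies within $2\epsilon_i$ of the current point.

3. Observations are allotted to the trials in advance, in order, beginning with machine 1. That machine runs the stages $i>i_0:=\lceil\log_2m\rceil$, if there are any, without communication. It then posts its current point to accuracy $\epsilon_{i_0}/4$. All machines continue from the rank-$r$ truncation of the posted point.

4. Return the final point $\widehat\theta=(\widehat\beta,\widehat{\mathcal B})$.

Stages with a decreasing penalty follow Agarwal et al. (2012). Truncation between stages appears in Juditsky et al. (2023). The selection rule goes back to Nemirovsky and Yudin (1983).

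### 2.2 Theoretical results

**Assumption 1.** The point $\theta^*$ minimizes $F$, and $\mathcal B^*$ has a skinny t-SVD $\mathcal U*\mathcal S*\mathcal V^{\mathsf H}$ in which $\mathcal U$ and $\mathcal V$ have $r$ lateral slices.

Write $\mathcal D^\perp=(\mathcal I-\mathcal U*\mathcal U^{\mathsf H})*\mathcal D*(\mathcal I-\mathcal V*\mathcal V^{\mathsf H})$ and $\mathcal D^0=\mathcal D-\mathcal D^\perp$. Define
$$\mathscr Q=\{(\delta,\mathcal D):\|\mathcal D^\perp\|_*\le3\|\mathcal D^0\|_*+|\delta|\},\qquad F_0(\Delta)=F(\theta^*+\Delta)-F(\theta^*).$$

**Assumption 2.** $\|\beta+\langle\mathcal B,\mathcal X\rangle\|_{\psi_2}\le\sigma\|\theta\|$ for all $\theta$.

**Assumption 3.** $F_0(\Delta)\ge\mu\|\Delta\|^2$ for all $\Delta\in\mathscr Q$ with $\|\Delta\|\le\rho$.

**Assumption 4.** $F_0(\Delta)\le M\|\Delta\|^2$ for all $\Delta$.

**Assumption 5.** The machines know a point $\theta_{\rm in}$ with $\mathrm{rank_t}(\theta_{\rm in})\le r$ and $\|\theta_{\rm in}-\theta^*\|\le R$.

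**Remark 1.** Assumptions 1–3 follow from Assumptions 1, 2 and 4 of Song et al. (2025). For their smoothed losses, Assumption 4 holds automatically with $M=C\sigma^2/h$, because $L_h'$ is $(C/h)$-Lipschitz. It can also hold uniformly over $h\in[0,1]$; see Lemma S3.1.

Assumption 5 replaces their accuracy requirement on the initial estimator by boundedness. One may take $\theta_{\rm in}=0$ if $\|\theta^*\|\le R$. One may also use a truncated pilot estimate, computed from observations set aside and broadcast beforehand.

**Theorem 1** *Under Assumptions 1–5, for all $m,n\ge1$ and $\ell\ge1$, the output of Algorithm 2 satisfies $\mathrm{rank_t}(\widehat{\mathcal B})\le r$ and*
$$\mathbb E\|\widehat\theta-\theta^*\|^2\le\frac{Ck\ell}N,\qquad P\Big(\|\widehat\theta-\theta^*\|^2>\frac{Ck\ell}N\Big)\le e^{-\ell}.$$
*The algorithm uses at most*
$$C\{(m+\ell\log m)K+k\log(2+n/k)\}$$
*bits and at most $C\log(2m)\log(2mI_2/r)$ rounds. The constant $C$ depends only on $(\sigma,\mu,\rho,M,R)$.*

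The prediction error is at most $C\sigma^2\|\widehat\theta-\theta^*\|^2$. Also, $\|\mathcal D\|_*\le\sqrt{2r}\|\mathcal D\|_F$ when $\mathrm{rank_t}(\mathcal D)\le2r$. Hence all three losses in Theorem 4 of Song et al. (2025) are controlled.

**Corollary 1** *Under Assumptions 1–5, with probability at least $1-e^{-\ell}$,*
$$\mathbb E_{\mathcal X}(\widehat\beta-\beta^*+\langle\mathcal X,\widehat{\mathcal B}-\mathcal B^*\rangle)^2+\|\widehat\theta-\theta^*\|^2\le\frac{CrI_1I_3\ell}N,\qquad \|\widehat{\mathcal B}-\mathcal B^*\|_*\le Cr\sqrt{\frac{I_1I_3\ell}N}.$$

**Remark 2.** The choice $\ell=1$ gives the rate $O_p(k/N)$. The choice $\ell\asymp\log(en)$ gives the confidence level and rate of Song et al. (2025), without their conditions (3.12) and (3.13). Even $n=1$ is permitted. We always have $K\le2I_1I_2I_3$. For $I_1=I_2=d$, the cost per machine falls from $d^2I_3$ real numbers to $O\{rdI_3\log(ed/r)\}$ bits. The computation takes polynomially many matrix operations.

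## 3. Optimality of the communication cost

### 3.1 Model

The lower bounds already hold for two Gaussian classes. Let $\mathscr P_0$ consist of the distributions in which $y$ is uniform on $\{-1,1\}$ and
$$y\mathcal X=\mathcal A+\mathcal Z,\qquad \mathrm{rank_t}(\mathcal A)\le r,\qquad1\le\|\mathcal A\|_F\le2,$$
where $\mathcal Z$ is standard Gaussian and independent of $y$. Fix $h\in[0,1]$. By Lemma S3.1, these distributions satisfy Assumptions 1–5 with $\theta_{\rm in}=0$ and absolute constants.

Call a protocol *$A$-accurate* on a class if, for every distribution in the class,
$$P(\|\widehat{\mathcal B}-\mathcal B^*\|_F^2\le Ak/N)\ge2/3 .$$

### 3.2 Lower bounds for interactive protocols

**Theorem 2** *Let $rI_3\ge2$. For each $A>0$ there are constants $c_A,C_A>0$ with the following property. Suppose that $N\ge C_Ak$ and that a protocol with $b$ bits and $T$ rounds is $A$-accurate on $\mathscr P_0$.*

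*(1) Then $A$ exceeds a positive absolute constant, and*
$$b\ge c_A\{mk+k\log(N/k)\}.$$

*(2) If also $m\ge C_AI_1/I_2$ and $I_2/r\ge C_A$, then*
$$b\ge c_A\,m\,rI_2I_3\,T\{(I_2/r)^{1/(128T)}-1\}.$$

The first assertion of (1) shows that $k/N$ is the minimax rate. Since $T(x^{1/T}-1)\ge\log x$, part (2) gives a bound for any number of rounds.

**Corollary 2** *Let $\mathscr P\supseteq\mathscr P_0$ be a class satisfying Assumptions 1–5 with common constants and $\theta_{\rm in}=0$. Let $A$ be a sufficiently large constant, and suppose that*
$$rI_3\ge2,\qquad N\ge C_Ak,\qquad m\ge C_A\min\{I_1/I_2,\ \log(eI_2/r)\}.$$
*Then the least number of bits used by an $A$-accurate protocol on $\mathscr P$ is of exact order*
$$m\,rI_3\{I_1+I_2\log(eI_2/r)\}+rI_1I_3\log\frac N{rI_1I_3}.$$

**Remark 3.** Let $I_1=I_2=d$, and assume the conditions of Theorem 2(2). A protocol with a fixed number of rounds, such as one quantized surrogate likelihood step, then needs $mk$ times a positive power of $d/r$ bits. A protocol with $O(mK)$ bits needs at least $c\log(d/r)$ rounds.

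**Remark 4.** The proof of (2) tracks the log-determinant of the score of the transcript with respect to the two low-rank factors. Simchowitz et al. (2018) also use a determinant to handle rank $r$ in their query model. Here a machine may reuse its sample and choose its messages according to it. We handle this by splitting the Gaussian noise and integrating by parts conditionally on that machine's noisy copy of the parameter.

## 4. Discussion

We have determined the estimation rate and the bit complexity of the distributed support tensor machine up to constants. The proof of Theorem 1 uses only that the loss is convex and 1-Lipschitz. With $I_3=1$, it covers low-rank support matrix machines.

Some questions remain. The upper bound on rounds contains factors of $\log m$ that the lower bound does not. Corollary 2 leaves out the case $r=I_3=1$ and very small $m$. The algorithm needs $r$ and the constants in the assumptions, and an adaptive version would be useful. The results are theoretical: the constants have not been optimized, and no numerical comparison is made.

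## Appendix

### S1 Auxiliary lemmas

We use the following standard fact (Davidson and Szarek, 2001, Theorem II.13). For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $\sqrt a\pm(\sqrt b+u)$ with probability at least $1-2e^{-u^2/2}$. The usual net argument gives the same statement for complex entries, with $C(\sqrt b+u)$ in place of $\sqrt b+u$.

Put $\pi(\Delta)=\lambda r^{-1/2}(\|\theta^*+\Delta\|_*-\|\theta^*\|_*)$.

**Lemma S1.1** *Let $0<\lambda\le\mu\rho/2$, $c_1=\frac29\sqrt{\mu/M}$ and $C_\mu=4/\mu$. For all $\Delta$,*
$$\pi(\Delta)\ge-\lambda\|\Delta\|,\qquad \Psi(\Delta):=F_0(\Delta)+\pi(\Delta)\ge c_1\lambda\|\Delta\|-C_\mu\lambda^2 .$$

*Proof.* Write $\Delta=(\delta,\mathcal D)$ and $\mathcal E=\mathcal U*\mathcal V^{\mathsf H}$. Then $\|\mathcal E\|_*=\|\mathcal E\|_F^2=r$ and $\mathcal E^\perp=0$. The subgradient inequality for the nuclear norm of each slice gives
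$$\|\mathcal B^*+\mathcal D\|_*-\|\mathcal B^*\|_*\ge\|\mathcal D^\perp\|_*+\langle\mathcal E,\mathcal D\rangle,\qquad|\langle\mathcal E,\mathcal D\rangle|\le\min\{\|\mathcal D^0\|_*,\sqrt r\|\mathcal D\|_F\}.$$
This proves the first claim. Note also that $\mu\le M$.

Suppose that $\|\Delta\|=x_0:=2\lambda/\mu\le\rho$. If $\Delta\in\mathscr Q$, then $\Psi\ge\mu x_0^2-\lambda x_0=\lambda x_0$. If $\Delta\notin\mathscr Q$, then $\pi\ge2\lambda w/3$, where $w=\|\mathcal D^\perp\|_*/\sqrt r$. This gives $\Psi\ge c_1\lambda x_0$ unless $w<\sqrt{\mu/M}\,x_0$.

In the remaining case, consider $\Delta'=\Delta\pm(0,\|\mathcal D^\perp\|_*\mathcal E/(3r))$. By the triangle inequality, one choice of sign puts $\Delta'$ in $\mathscr Q$. Since $\|\Delta'-\Delta\|=w/3\le x_0/3$, we have $x_0/3\le\|\Delta'/2\|\le\rho$. Convexity yields
$$F_0(\Delta)\ge2F_0(\Delta'/2)-F_0(\Delta'-\Delta)\ge\tfrac29\mu x_0^2-\tfrac19Mw^2\ge\tfrac29\lambda x_0 .$$

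Thus $\Psi\ge c_1\lambda x_0$ on the sphere of radius $x_0$. As $\Psi$ is convex and $\Psi(0)=0$, we get $\Psi\ge c_1\lambda\|\Delta\|$ outside the sphere. Inside it, $\Psi\ge-\lambda x_0\ge c_1\lambda\|\Delta\|-2\lambda x_0$. ∎

**Lemma S1.2** *The summing routine returns $\sum_jw_j+\xi$. The error $\xi$ is bounded, is independent of the inputs and the past, has a law invariant under multiplication by unit complex numbers, and satisfies $\mathbb E\|\xi\|^2\le\zeta^2$. Machine $j$ writes at most $D(6+\sqrt{2J}\|w_j\|/\zeta)$ bits.*

*Proof.* If $u$ is uniform on $[-1/2,1/2]$, then $\mathrm{round}(x+u)-x-u$ is uniform on that interval for every $x$. So $\xi$ is $e^{\mathrm i\phi}\delta$ times a sum of $J$ independent uniform vectors that are independent of $\phi$. Its second moment is $JD\delta^2/6$. The message length is at most $6D+\sqrt{2D}\|w_j\|/\delta$. ∎

The next lemma concerns the noisy power method of Hardt and Price (2014). Ene and Nguyen (2026) use the logarithm of the overlap as a potential for a single vector. We use volumes, and phase invariance removes any condition on the size of the noise.

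**Lemma S1.3** *Let $H$ be a Hermitian $D\times D$ matrix, and let $X_0$ be Haar distributed with $r$ orthonormal columns. Let $Y_t=HX_t+\xi_t$, where $\xi_t$ is bounded, phase invariant and independent of the past. Let $X_{t+1}$ have $r$ orthonormal columns whose span contains the range of $Y_t$. If $T_1\ge2+\log(D/r)$, then*
$$\frac1{T_1}\sum_{t<T_1}\mathbb E\|Y_t\|_F^2\ge e^{-1}\|H\|_{(r)}^2 .$$

*Proof.* Order the eigenvalues $\lambda_a$ of $H$ by decreasing modulus. Fix $i\le r$ with $\lambda_i\ne0$. Let $U$ hold the first $i$ eigenvectors, and put $v(Y)=\log\det(U^{\mathsf H}YY^{\mathsf H}U)$.

By the Cauchy–Binet formula, $z\mapsto v(HX_t+z\xi_t)$ is the logarithm of a sum of squared moduli of polynomials. It is therefore subharmonic. Averaging over $|z|=1$ gives
$$\mathbb Ev(Y_t)\ge\mathbb Ev(HX_t)=\mathbb Ev(X_t)+\sum_{a\le i}\log\lambda_a^2 .$$
Since $Y_t=X_{t+1}(X_{t+1}^{\mathsf H}Y_t)$, we also have
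$$v(Y_t)\le v(X_{t+1})+\sum_{a\le i}\log\sigma_a^2(Y_t),\qquad v(X_{t+1})\le0 .$$

The variable $e^{v(X_0)}$ has the law of $\det(G_1G_1^{\mathsf H})/\det(GG^{\mathsf H})$, where $G$ is an $i\times D$ complex Gaussian matrix and $G_1$ consists of its first $r$ columns. Gram–Schmidt writes each determinant as a product of gamma variables. Hence
$$\mathbb Ev(X_0)=-\sum_{a=1}^i\sum_{u=r-a+1}^{D-a}\frac1u\ge-\sum_{a=1}^i\Big(1+\log\frac D{r-a+1}\Big)\ge-i\Big(2+\log\frac Dr\Big).$$
The last step uses that the summands increase in $a$ and that $r!\ge(r/e)^r$.

All the logarithms are bounded above, so these inequalities show inductively that their expectations are finite. Put $w_a=\lambda_a^2/e$. Telescoping gives
$$\sum_{a\le i}\frac1{T_1}\sum_{t<T_1}\mathbb E\log\{\sigma_a^2(Y_t)/w_a\}\ge0$$
for every admissible $i$. Now use $\sigma_a^2\ge w_a+w_a\log(\sigma_a^2/w_a)$ and sum by parts, noting that $w_a$ is nonincreasing. ∎

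### S2 Proof of Theorem 1

**Lemma S2.1** *Given $\gamma\in(0,1)$, one can choose $\Lambda$ and $c_0$, and then $C_1$ for any given $p$, so that the following holds. Let $\mathrm{rank_t}(\theta)\le pr$, $\Delta=\theta-\theta^*$ and $x=\|\Delta\|$. Then Algorithm 1, run without aborting, satisfies*
$$\mathbb E\|\widehat g\|^2\le32M^2x^2+\epsilon^2,\qquad\mathbb E\langle\widehat g,\Delta\rangle\ge F_0(\Delta)-\gamma(x^2+\epsilon^2),\qquad\mathbb E\sum_jz_j\le CJ(1+x/\epsilon).$$
*Moreover, $\mathrm{rank_t}(\theta-\eta\widehat g)\le\mathrm{rank_t}(\theta)+4\Lambda r$.*

*Proof.* The rank bound holds because $\theta$ and $\widehat g$ lie in the range of $\mathsf P$, and $P_{f,\Lambda}$ has rank at most $2\Lambda r$.

*Sampling error.* The vector $g^\circ=\mathbb Eg$ is a subgradient of $F$ at $\theta$. Moving a distance $u$ in its direction gives $u\|g^\circ\|\le M(x+u)^2$ for all $u>0$. Hence $\|g^\circ\|\le4Mx$.

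Since $|L_h'|\le1$, each real linear functional of $g-g^\circ$ of unit norm has $\psi_2$-norm at most $C\sigma/\sqrt{n_0}$. A union bound over $1/4$-nets of the two unit spheres gives $\mathbb E\|G_f-\mathbb EG_f\|_{op}^2\le C\sigma^2I_1/n_0$. Put $\nu^2=\sigma^2k/n_0$, and let $n_j$ be the share of machine $j$. Summing over $f$, and arguing in the same way for $g_j$, we obtain for each integer $u\ge1$
$$\mathbb E\|g-g^\circ\|_{(ur)}^2\le Cu\nu^2,\qquad\mathbb E\Big\|g_j-\frac{n_j}{n_0}g^\circ\Big\|_{(ur)}^2\le Cu\nu^2\frac{n_j}{n_0}. \tag{S2.1}$$

*Compression error.* Condition on the data and $\Omega$, and fix $f$. Write $A_0=\Omega G_f$, $P_u=P_{f,u}$ and $A=A_0(\mathrm{Id}-P_u)$. Use superscripts 1 and 2 for upper and lower blocks. At the selected time, $P_{u+1}$ fixes $X^2$ and $Y^2$. Therefore
$$Y^1=AP_{u+1}X^2+\xi^1,\qquad Y^2=P_{u+1}A^{\mathsf H}X^1+P_{u+1}\xi^2 .$$
It follows that $\|Y\|_F^2\le4\|A_0(P_{u+1}-P_u)\|_F^2+2\|\xi\|_F^2$. By Lemmas S1.2 and S1.3,
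$$e^{-1}\mathbb E\|A_0(\mathrm{Id}-P_u)\|_{(r)}^2\le4\mathbb E\|A_0(P_{u+1}-P_u)\|_F^2+2\zeta^2/I_3 .$$
The left side is nonincreasing in $u$, and the projections $P_{u+1}-P_u$ are mutually orthogonal. Averaging over $u<\Lambda$ gives
$$\mathbb E\|A_0(\mathrm{Id}-P_\Lambda)\|_{(r)}^2\le4e\Lambda^{-1}\|A_0\|_{(2\Lambda r)}^2+2e\zeta^2/I_3 .$$

The range of $G_f$ has dimension at most $I_2$ and is independent of $\Omega$. For large $\Lambda$, the singular values of $\Omega$ on this range lie in $[1/2,2]$, except with probability $2e^{-c\Lambda}$. On the exceptional event we use $\|G_f(\mathrm{Id}-P_\Lambda)\|_{(r)}\le\|G_f\|_{(r)}$. Enlarging the projection in step 4 can only reduce the residual. Summing over $f$ and applying (S2.1),
$$\mathbb E\|g-\mathsf Pg\|_{(r)}^2\le C\Lambda^{-1}\mathbb E\|g\|_{(2\Lambda r)}^2+C\zeta^2\le C(M^2x^2/\Lambda+\nu^2+\zeta^2),$$
where $C$ is absolute. For large $\Lambda$ and $C_1$ and small $c_0$, this is at most $\gamma^2(x^2+\epsilon^2)$.

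*Conclusions.* Since $\mathsf P\theta=\theta$, the vector $\Delta-\mathsf P\Delta=\mathsf P\theta^*-\theta^*$ has tubal rank at most $r$ and norm at most $x$. The final quantization error is centered. By (1.1),
$$\mathbb E\langle\widehat g,\Delta\rangle\ge\langle g^\circ,\Delta\rangle-x\,\mathbb E\|g-\mathsf Pg\|_{(r)}\ge F_0(\Delta)-\gamma(x^2+\epsilon^2).$$
Next, $\|\mathsf Pg\|\le\|g\|_{((p+4\Lambda)r)}$. Thus $\mathbb E\|\widehat g\|^2\le32M^2x^2+C(p+4\Lambda)\nu^2+\zeta^2$, which gives the first bound for large $C_1$.

Finally, the Gaussian bound on the range of $G_{jf}$ gives $\mathbb E_\Omega\|\Omega G_{jf}\|_{(r)}^2\le C\|G_{jf}\|_{(r)}^2$. By (S2.1) and $\sum_j\sqrt{n_j/n_0}\le\sqrt J$, we get $\mathbb E\sum_jz_j\le C\sqrt J(Mx+\sqrt J\nu)/\epsilon$. ∎

**Lemma S2.2** *The constants can be chosen so that the following holds for all $\epsilon\le2R$ and $\mathrm{rank_t}(\theta_0)\le r$. A trial uses at most $C(1+n_0/n)K$ bits and $C\log(2mI_2/r)$ rounds. If $\|\theta_0-\theta^*\|\le\epsilon$, it returns a point within $\epsilon/24$ of $\theta^*$ with probability at least $9/10$.*

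*Proof.* Choose $a\le1$ so that $2aR\le\mu\rho/2$ and $(7+4C_\mu)a/(2c_1)\le1/480$. Put
$$\eta=1/(a^2T_0),\qquad\omega=(3+32M^2)\eta^2 .$$
Take $T_0$ so large that $\omega(T_0+1)\le1/4$; in particular $\eta<1$. Apply Lemma S2.1 with $\gamma=\eta$ and $p=1+4\Lambda T_0$. Its rank condition then holds at every step.

*Accuracy.* First ignore the length checks. Put $\Delta_t=\theta_t-\theta^*$ and $e_t=\mathbb E\|\Delta_t\|^2$. Strong convexity of (2.1) gives
$$\|\Delta_{t+1}\|^2+2\eta\pi(\Delta_{t+1})\le\|\Delta_t-\eta\widehat g_t\|^2 .$$
Each step uses new observations, so Lemma S2.1 yields
$$e_{t+1}+2\eta\,\mathbb E\{F_0(\Delta_t)+\pi(\Delta_{t+1})\}\le e_t+\omega(e_t+\epsilon^2).$$
Sum over $t<u$, where $1\le u\le T_0+1$. Apply Lemma S1.1, and use $\eta T_0\lambda^2=\epsilon^2$ and $2\eta\lambda\|\Delta_u\|\le\|\Delta_u\|^2/2+2\epsilon^2$. With $e_{\max}=\max_{t\le T_0+1}e_t<\infty$, this gives
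$$\frac{e_u}2+2\eta c_1\lambda\sum_{t=1}^{u-1}\mathbb E\|\Delta_t\|\le(3+2C_\mu)\epsilon^2+\frac{e_{\max}+\epsilon^2}4 .$$
Hence $e_{\max}\le(13+8C_\mu)\epsilon^2$. Taking $u=T_0+1$,
$$\frac1{T_0}\sum_{t=1}^{T_0}\mathbb E\|\Delta_t\|\le\frac{(7+4C_\mu)a\epsilon}{2c_1}\le\frac\epsilon{480}.$$
By Markov's inequality, the error exceeds $\epsilon/24$ with probability at most $1/20$.

For $z\ge0$ we have $z-1\le\sum_{v\ge0}2^v1\{z>2^v\}\le2z$. So a check can abort only if $\sum_jz_j>\Gamma J/2$. By Lemma S2.1 and the bound on $e_{\max}$, a large constant $\Gamma$ makes the total probability of aborting at most $1/20$.

*Cost.* A check takes at most $(\Gamma+1)J$ bits and $2+\log_2(\Gamma J)$ rounds. If it passes, then $\sum_jz_j\le(\Gamma+1)J$. Every vector that machine $j$ then submits has norm at most $\sqrt2z_j\epsilon/\sqrt J$. By Lemma S1.2, a sum in dimension $D$ costs at most $CJD$ bits.

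Step 3 of Algorithm 1 makes $\Lambda T_1$ calls in dimension $(\Lambda+1)rI_2I_3$. Step 4 makes one call in dimension at most $(p+4\Lambda)k+1$. The total is at most $CJK$ bits, and $J\le\min\{m,\,2+n_0/n\}$. ∎

*Proof of Theorem 1.* The rank bound holds by construction. If $\epsilon_0\ge R$, the other claims are immediate. Otherwise $R\le\epsilon_{i_1}<2R$.

Stage $i$ needs at most $C(i+\ell)k/\epsilon_i^2$ observations, which is at most $2^{-i}N$ for large $C_0$. So the sample suffices. The stages $i>i_0$ use at most $2^{-i_0}N\le n$ observations, all on machine 1.

Say that stage $i$ *fails* if its input is within $\epsilon_i$ of $\theta^*$ but its output is not within $\epsilon_i/4$. Suppose that the input is within $\epsilon_i$ and that more than half of the trials succeed. The selected result is then within $\epsilon_i/8$ of $\theta^*$. By (1.1), its truncation is within $\epsilon_i/4$, and it is accepted. Hoeffding's inequality bounds the probability of failure by $e^{-0.32\nu_i}\le8^{-i}e^{-\ell}$.

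Posting and truncating moves the current point by at most $\epsilon_{i_0}/2$. So if no stage fails, the final error is at most $\epsilon_0$. If the first failure is at stage $i$, the moves from that stage on total at most $5\epsilon_i$, and the final error is at most $6\epsilon_i$. This proves the probability bound, and
$$\mathbb E\|\widehat\theta-\theta^*\|^2\le\epsilon_0^2\Big(1+36\sum_{i\ge1}4^i8^{-i}\Big).$$

By Lemma S2.2, the stages $i\le i_0$ use at most
$$CK\Big\{N/n+\sum_{i\le i_0}\nu_i\Big\}\le CK(m+\ell\log m)$$
bits, and the stated number of rounds.

It remains to encode the posted point. Its difference from $\theta_{\rm in}$ has norm at most $8R$. The slices of this difference can be written $E_f=O_fW_f^{\mathsf H}$, where $O_f$ has at most $2r$ orthonormal columns. Put $\delta=\epsilon_{i_0}/8$. A vector in $\mathbb R^D$ of norm at most $8R$ can be rounded to the grid $\delta D^{-1/2}\mathbb Z^D$ with error at most $\delta$. Coding each integer $z$ with $O\{\log(2+|z|)\}$ bits costs at most $CD\log(2+R/\delta)$ bits, by concavity.

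First post the array $(W_f)_f$ in this way. Let $V_f$ be an orthonormal basis of the range of the rounded $W_f$. Then $\sum_f\|E_f-E_fV_fV_f^{\mathsf H}\|_F^2\le\delta^2$. Next post $(E_fV_f)_f$ together with the intercept. The real part of the reconstruction has error at most $2\delta$. Both arrays have $O(k)$ entries, and $R/\delta\le8R/(m\epsilon_0)\le C\sqrt{n/k}$. The cost is at most $Ck\log(2+n/k)$ bits. ∎

### S3 Proofs of Theorem 2 and Corollary 2

In this section, constants without the subscript $A$ are absolute.

**Lemma S3.1** *For $h\in[0,1]$, every distribution in $\mathscr P_0$ satisfies Assumptions 1–5 with $\theta_{\rm in}=0$ and absolute constants. Moreover, $\theta^*=(0,\alpha\mathcal A)$ with $\alpha\ge\alpha_0$, where $\alpha_0>0$ is absolute.*

*Proof.* Assumption 2 is immediate. Put $a=\|\mathcal A\|_F$. Let $t$ be the component of $\mathcal B$ along $\mathcal A/a$, and let $w$ be the norm of its orthogonal part. Then $F$ equals
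$$\bar F(\beta,t,w)=\mathbb E\{1+h\xi-y\beta-t(a+Z_1)-wZ_2\}_+,$$
where $Z_1,Z_2$ are independent standard Gaussians. This function on $\mathbb R^3$ is convex, is even in $\beta$ and in $w$, and does not depend on the dimensions.

For $t>0$, integrating out $Z_1$ shows that its Hessian is $t^{-1}\mathbb E\{\varphi(z)vv^{\mathsf T}\}$. Here $\varphi$ is the normal density,
$$z=(1+h\xi-y\beta-wZ_2)/t-a,\qquad v=(y,\ a+z,\ Z_2)^{\mathsf T}.$$
The Hessian is continuous in $(\beta,t,w,a,h)$. At $\beta=w=0$ it is diagonal with positive entries.

The function $\bar F(0,t,0)$ has derivative $-aP(1+h\xi>0)<0$ at $t=0$. It tends to infinity with $t$, uniformly in $(a,h)$. So it has a unique minimizer $t^*>0$, continuous on $(a,h)\in[1,2]\times[0,1]$, and $(0,t^*,0)$ minimizes $\bar F$. Compactness gives uniform bounds on $t^*$, and uniform two-sided quadratic growth in a ball of fixed radius. The upper bound extends to all points because $\bar F$ is uniformly Lipschitz. ∎

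**Reduction to a Gaussian experiment.** Define
$$(p_1,p_2,r_0,q)=\begin{cases}(I_1,\ I_2,\ r,\ \lfloor I_3/2\rfloor),&I_3\ge2,\\(I_1-1,\ I_2-1,\ r-1,\ 1),&I_3=1,\end{cases}\qquad k_0=qr_0p_1\in[k/4,k].$$
Let $\vartheta=(\vartheta_1,\dots,\vartheta_q)$ consist of real $p_1\times p_2$ matrices of rank at most $r_0$. In the Gaussian experiment, machine $j$ observes
$$Y_j=\Theta_j+Z_j'',\qquad\Theta_j=\vartheta+Z_j',$$
where the $Z_j'$ and $Z_j''$ are independent standard Gaussian arrays.

**Lemma S3.2** *Suppose that a protocol with $b$ bits and $T$ rounds is $A$-accurate on $\mathscr P_0$. For any prior with $\mathbb E\|\vartheta\|^2\le n/3$, there is a deterministic protocol for the Gaussian experiment, with $b$ bits and $T$ rounds, such that*
$$P(\|\widehat\vartheta-\vartheta\|^2\le C_*Ak_0/m)\ge1/2 .$$

*Proof.* If $I_3\ge2$, let $c_f$ be the unit vector proportional to $(\cos(2\pi ft/I_3))_{0\le t<I_3}$, for $0\le f\le q$. These vectors are orthonormal, and the Fourier transform of $c_f$ is supported on $\{f,-f\}$. Put $\mathcal A_0=e_1e_1^{\mathsf T}\otimes c_0$ and $\iota(\vartheta)=\sum_{f\ge1}\vartheta_f\otimes c_f$. If $I_3=1$, put $\mathcal A_0=e_1e_1^{\mathsf T}$, and let $\iota$ fill the lower right block.

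In both cases $\iota$ is an isometry into $\mathcal A_0^\perp$, and $\mathcal A=\mathcal A_0+\iota(\vartheta)/\sqrt{2n}$ has tubal rank at most $r$. With prior probability at least $5/6$, we have $\|\vartheta\|^2\le2n$, so that $\mathcal A$ defines a member of $\mathscr P_0$.

On the range of $\iota$, the local mean of the $y_i\mathcal X_i$ has the law of $\iota(Y_j)/\sqrt{2n}$. Its other coordinates, the residuals and the labels are independent of this component, and their law does not involve $\vartheta$. So each machine can simulate its sample from $Y_j$ and run the protocol.

Put $\widehat\alpha=\max\{\langle\widehat{\mathcal B},\mathcal A_0\rangle,\alpha_0\}$. For a member of $\mathscr P_0$, we have $|\widehat\alpha-\alpha|\le\|\widehat{\mathcal B}-\mathcal B^*\|_F$, and therefore
$$\|\widehat{\mathcal B}/\widehat\alpha-\mathcal A\|_F\le3\|\widehat{\mathcal B}-\mathcal B^*\|_F/\alpha_0 .$$
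Projecting onto the range of $\iota$ and multiplying by $\sqrt{2n}$ gives $\widehat\vartheta$. It has the stated accuracy with probability at least $5/9$. Finally, fix all auxiliary random numbers at a value for which this probability is at least $1/2$. ∎

**The score of a transcript.** Let $\tau_t$ be the board after $t$ rounds of a deterministic protocol. Let $\mathcal F_t$ be generated by the prior variables, all the $Z_j'$, and $\tau_t$.

The event $\{\tau_t=\tau\}$ has the form $\bigcap_j\{Y_j\in\mathcal R_j(\tau)\}$, where $\mathcal R_j(\tau)$ is the set of inputs consistent with the strings of machine $j$. Put $\phi_{j,\tau}(\Theta)=P\{\Theta+Z_j''\in\mathcal R_j(\tau)\}$. For transcripts of positive probability, this function is positive and has bounded derivatives of every order. Differentiating the Gaussian density gives
$$\psi_{j,t}:=\mathbb E(Z_j''\mid\mathcal F_t)=\nabla\log\phi_{j,\tau_t}(\Theta_j),\qquad\nabla^2\log\phi_{j,\tau}\succeq-\mathrm{Id}. \tag{S3.1}$$
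The second relation holds because the Hessian is a conditional covariance minus the identity.

Let $\Delta_{j,t}=\psi_{j,t}-\psi_{j,t-1}$. Given $\mathcal F_{t-1}$, these increments are centered and independent across $j$. The conditional law of $\Delta_{j,t}$ depends only on $(\tau_{t-1},\Theta_j)$.

By Jensen's inequality, a standard Gaussian conditioned on an event of probability $\phi$ has a mean $\psi$ with $e^{\|\psi\|^2}\le e^{\|\psi\|^2/2}/\phi$. Thus $\|\psi\|^2\le2\log(1/\phi)$. There are at most $2^b$ transcripts, so
$$\sum_{j,t}\mathbb E\|\Delta_{j,t}\|^2=\sum_j\mathbb E\|\psi_{j,T}\|^2\le2H(\tau_T\mid\mathcal F_0)\le2b, \tag{S3.2}$$
where $H$ denotes entropy. This is the Fisher information bound of Barnes et al. (2020), and part (1) of the theorem follows from it along standard lines.

*Proof of Theorem 2(1).* Let $\vartheta=\sqrt s\,u$, where $u$ is standard Gaussian on the first $r_0$ columns of each block and zero elsewhere. Assume $sk_0\le n/3$. A ball of squared radius $\varepsilon k_0$ has Gaussian measure at most $(e\varepsilon)^{k_0/2}$. Lemma S3.2 and Fano's inequality give
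$$I(u;\tau_T)\ge\frac{k_0}4\log\frac{ms}{eC_*A}-\log2\ge\frac{k_0}4\log\frac{ms}{16eC_*A}.$$

The information is at most $k_0ms/4$, which bounds the information in all the data. It is also at most $b$. For a third bound, use the Gaussian logarithmic Sobolev inequality (Gross, 1975), which states that $\mathrm{KL}(\nu\|\gamma)\le\frac12\int\|\nabla\log(d\nu/d\gamma)\|^2d\nu$ for the standard Gaussian measure $\gamma$. Together with (S3.1) and (S3.2), it gives
$$I(u;\tau_T)\le I(u;\tau_T\mid Z_1',\dots,Z_m')\le\frac s2\,\mathbb E\Big\|\sum_j\psi_{j,T}\Big\|^2\le sb .$$

For $N\ge C_Ak$, the following three choices are admissible. Taking $s=1/m$ gives $A\ge1/(16e^2C_*)$. Taking $s=n/(3k_0)$ gives $b\ge ck\log(N/k)$. Taking $s=16e^2C_*A/m$ gives $b\ge cmk/A$. ∎

The main step toward part (2) is the following.

**Lemma S3.3** *Let $A_1\ge1$, $s=A_1/(mp_2)$ and $\varrho=p_2/(A_1r_0)$. Let $\vartheta_f=\sqrt s\,U_fV_f^{\mathsf T}$, where $U_f\in\mathbb R^{p_1\times r_0}$ and $V_f\in\mathbb R^{p_2\times r_0}$ are independent standard Gaussian matrices. Suppose that $\varrho$ and $1/(sp_1)$ exceed a sufficiently large absolute constant. If a deterministic protocol with $b$ bits and $T$ rounds satisfies*
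$$P(\|\widehat\vartheta-\vartheta\|^2\le2^{-11}A_1k_0/m)\ge1/2,$$
*then $sb\ge c\,qr_0T(\varrho^{1/(64T)}-1)$.*

*Proof.* Put $\kappa=p_1/\sqrt\varrho$. The definitions imply
$$r_0\le smr_0p_1=p_1/\varrho\le\kappa,\qquad\sqrt{p_1}\le\kappa\le p_1,\qquad sm\le1. \tag{S3.3}$$
Fix a block $f$. In matrix formulas, every array stands for its $f$-th block. When we condition on an array, we mean the whole array. Define
$$X=\begin{pmatrix}U\\V\end{pmatrix},\qquad S_t=\sqrt s\sum_j\widetilde\psi_{j,t}X,\qquad W_t=(\kappa\,\mathrm{Id}+S_t^{\mathsf T}S_t)^{-1},\qquad\Phi_t=\log\det(\mathrm{Id}+S_t^{\mathsf T}S_t/\kappa).$$
The process $S_t$ is a martingale with $S_0=0$. We show that $\Phi_t$ grows slowly, and that an accurate protocol makes $\Phi_T$ large.

*Step 1: integration by parts.* Fix $j$ and $t$. Let $\mathcal G$ be generated by $\tau_t$, $\Theta_j$, the $Z_i'$ with $i\ne j$, and the factors of the other blocks. Given $\mathcal G$, the density of $X$ is
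$$\mathsf p(X)\propto\exp\Big(-\tfrac12\|X\|_F^2-\tfrac12\|\Theta_j-\sqrt sUV^{\mathsf T}\|_F^2\Big)\prod_{i\ne j}\phi_{i,\tau_t}(\vartheta+Z_i').$$
Its logarithmic gradient is
$$\Xi=S_t-X+\sqrt s\,(\widetilde Z_j'-\widetilde\psi_{j,t})X. \tag{S3.4}$$

Let $\partial$ differentiate the $i$-th column of $U$ in a unit direction. Along this direction $\vartheta$ is affine, with speed $\sqrt s\|Ve_i\|$. So (S3.1) gives $-\partial^2\log\mathsf p\le1+sm\|Ve_i\|^2$. The density and its derivatives have Gaussian decay, so $\int\partial^2\mathsf p=0$. Hence
$$\mathbb E\{(\partial\log\mathsf p)^2\mid\mathcal G\}\le1+sm\,\mathbb E(\|Ve_i\|^2\mid\mathcal G).$$
Sum over the columns, and argue in the same way for $V$. This gives
$$\mathbb E(\Xi\Xi^{\mathsf T}\mid\mathcal G)\preceq2\{r_0+sm\,\mathbb E(\|X\|_F^2\mid\mathcal G)\}\,\mathrm{Id}. \tag{S3.5}$$

If we condition on $Z_j'$ instead of $\Theta_j$, the logarithmic gradient is $S_t-X$. Let $S_T^1$ be the upper $p_1\times r_0$ block of $S_T$. For a unit vector $a$ determined by $\tau_T$, the same calculation gives
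$$\mathbb E\|a^{\mathsf T}(S_T^1-U)\|^2\le r_0+smr_0p_2\le2p_1/\varrho. \tag{S3.6}$$

Now substitute $Z_j'=\Theta_j-\sqrt sUV^{\mathsf T}$ in (S3.4). The result is
$$\Upsilon X=S_t-\Xi-sE, \tag{S3.7}$$
where
$$\Upsilon=\mathrm{Id}+s\begin{pmatrix}p_2\mathrm{Id}&0\\0&p_1\mathrm{Id}\end{pmatrix}-\sqrt s\,(\widetilde\Theta_j-\widetilde\psi_{j,t}),\qquad E=\begin{pmatrix}U(V^{\mathsf T}V-p_2\mathrm{Id})\\V(U^{\mathsf T}U-p_1\mathrm{Id})\end{pmatrix}.$$
The symmetric matrix $\Upsilon$ is a function of $(\tau_t,\Theta_j)$.

*Step 2: the size of the increments.* Put $Q_{j,t}=\mathbb E(\widetilde\Delta_{j,t}^2\mid\mathcal F_{t-1})$, which is a function of $(\tau_{t-1},\Theta_j)$. Conditional independence across machines gives
$$v_t:=\mathbb E\|(S_t-S_{t-1})W_{t-1}^{1/2}\|_F^2=s\sum_j\mathbb E\|Q_{j,t}^{1/2}XW_{t-1}^{1/2}\|_F^2 .$$
Let $b_f=\sum_{j,t}\mathbb E\,\mathrm{tr}\,Q_{j,t}$. By (S3.2), $\sum_fb_f\le4b$. We claim that
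$$\sum_tv_t\le C(sb_f+1). \tag{S3.8}$$

Let $t_j$ be the first $t\ge0$ with $\sqrt s\|\Theta_j-\psi_{j,t}\|_{op}>1/2$. The event $\{t\le t_j\}$ is determined by $(\tau_{t-1},\Theta_j)$. On this event, (S3.7) at time $t-1$ holds with $\Upsilon\succeq\mathrm{Id}/2$. Since $\|S_{t-1}W_{t-1}^{1/2}\|_{op}\le1$ and $W_{t-1}\preceq\mathrm{Id}/\kappa$, we have there
$$\|Q_{j,t}^{1/2}XW_{t-1}^{1/2}\|_F^2\le12\,\mathrm{tr}\,Q_{j,t}\Big(1+\frac{s^2\|E\|_{op}^2}\kappa\Big)+\frac3\kappa\|Q_{j,t}^{1/2}\Upsilon^{-1}\Xi\|_F^2 .$$
The matrices $Q_{j,t}$ and $\Upsilon$ are measurable with respect to $\mathcal G$ at time $t-1$, so (S3.5) applies to the last term. The terms with $t\le t_j$ therefore contribute at most
$$Cs\sum_{j,t}\mathbb E(w\,\mathrm{tr}\,Q_{j,t}),\qquad w=1+(sm\|X\|_F^2+s^2\|E\|_{op}^2)/\kappa .$$

Except with probability $4e^{-\kappa/2}$, the singular values of $U$ and $V$ are within $2\sqrt\kappa$ of $\sqrt{p_1}$ and $\sqrt{p_2}$, respectively. In that case $\|X\|_F^2\le18r_0p_1$ and $\|E\|_{op}\le Cp_1\sqrt\kappa$. Then $w\le C$ by (S3.3) and $sp_1\le1$, and the contribution is at most $Csb_f$.

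On the exceptional event, use
$$s\sum_{j,t}\mathbb E(\mathrm{tr}\,Q_{j,t}\mid\mathcal F_0)\le2smp_1p_2\le2p_1^2 .$$
The moment $\mathbb Ew^2$ is bounded by a fixed polynomial in $p_1$, and $\kappa\ge\sqrt{p_1}$. By the Cauchy–Schwarz inequality, this event contributes at most $C$.

For the terms with $t>t_j$, use $W_{t-1}\preceq\mathrm{Id}/\kappa$ and the orthogonality of martingale increments. They contribute at most
$$\frac{2s}\kappa\sum_j\mathbb E\big(\|X\|_F^2\,\|Z_j''\|_F^2\,1\{t_j\le T\}\big). \tag{S3.9}$$
Since $sp_1\le1$, we have $\|\Theta_j\|_{op}\le C\sqrt{p_1}$ except with probability $Ce^{-p_1}$. The submartingale $\exp(\|\psi_{j,t}\|_{op}^2/8)$ has expectation at most $\mathbb E\exp(\|Z_j''\|_{op}^2/8)\le Ce^{p_1}$. Doob's inequality then gives $\max_t\|\psi_{j,t}\|_{op}\le4\sqrt{p_1}$ except with probability $Ce^{-p_1}$.

For small $sp_1$, it follows that $P(t_j\le T)\le Ce^{-p_1}$. By Cauchy–Schwarz and $sm\le1$, (S3.9) is at most $C$. This proves (S3.8).

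*Step 3: an upper bound on the potential.* The arithmetic-geometric mean inequality gives
$$\Phi_t-\Phi_{t-1}\le r_0\log\{\mathrm{tr}(W_{t-1}W_t^{-1})/r_0\}.$$
The martingale property gives $\mathbb E\,\mathrm{tr}(W_{t-1}W_t^{-1})=r_0+v_t$. Apply Jensen's inequality, first to the expectation and then to the average over rounds and blocks. With (S3.8), we obtain
$$\sum_f\mathbb E\Phi_T\le qr_0T\log\Big\{1+\frac{C(sb+q)}{qr_0T}\Big\}. \tag{S3.10}$$

*Step 4: a lower bound on the potential.* Truncate each $\widehat\vartheta_f$ to rank $r_0$, which at most doubles its error. Let $O\in\mathbb R^{p_1\times r_0}$ be a function of $\tau_T$ with orthonormal columns whose span contains the range of $\widehat\vartheta_f$. Choose $f$ uniformly at random. Since $A_1k_0/m=sqr_0p_1p_2$, with probability at least $1/4$,
$$\|(\mathrm{Id}-OO^{\mathsf T})UV^{\mathsf T}\|_F^2\le2^{-8}r_0p_1p_2 .$$
Because $p_2\ge\varrho r_0$, we have $\sigma_{r_0}^2(U)\ge p_1/4$ and $\sigma_{r_0}^2(V)\ge p_2/4$, except with probability $1/16$. By (S3.6), we have $\|O^{\mathsf T}(S_T^1-U)\|_F^2\le32r_0p_1/\varrho$, except with probability $1/16$.

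All these events occur together with probability at least $1/8$. When they do,
$$\|U-OO^{\mathsf T}S_T^1\|_F^2\le r_0p_1/64+32r_0p_1/\varrho\le r_0p_1/32 .$$
Mirsky's inequality states that $\sum_i\{\sigma_i(A)-\sigma_i(A')\}^2\le\|A-A'\|_F^2$. It shows that at least $r_0/2$ singular values of $OO^{\mathsf T}S_T^1$, and hence of $S_T$, are at least $\sqrt{p_1}/4$. For large $\varrho$, this gives $\Phi_T\ge\frac{r_0}2\log(\sqrt\varrho/16)\ge\frac{r_0}8\log\varrho$. Since $\Phi_T\ge0$ always,
$$\sum_f\mathbb E\Phi_T\ge qr_0\log(\varrho)/64 .$$

Comparison with (S3.10) gives $C(sb+q)\ge qr_0T(\varrho^{1/(64T)}-1)$. The right side is at least $q\log(\varrho)/64$, which exceeds $2Cq$ for large $\varrho$. The lemma follows. ∎

*Proof of Theorem 2(2).* Take $A_1=\max\{1,2^{11}C_*A\}$. The prior of Lemma S3.3 has $\mathbb E\|\vartheta\|^2=A_1k_0/m$, which is at most $n/3$ when $N\ge C_Ak$. So Lemma S3.2 supplies a protocol with the required accuracy. For large $C_A$, we have
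$$sp_1\le\frac{2A_1I_1}{mI_2}\le\frac{2A_1}{C_A},\qquad\varrho\ge\frac{I_2}{A_1r}\ge(I_2/r)^{1/2}\ge C_A^{1/2}.$$
Hence Lemma S3.3 applies. The result follows because $qr_0/s\ge mrI_2I_3/(4A_1)$. ∎

*Proof of Corollary 2.* The upper bound is Theorem 1 with $\ell=2$. For the lower bound, suppose first that $I_1/I_2\ge\log(eI_2/r)$ or $I_2/r<C_A$. Then $K$ is at most a constant multiple of $k$, and Theorem 2(1) suffices. Otherwise $m\ge C_AI_1/I_2$, and Theorem 2(2) gives $b\ge c_AmrI_2I_3\log(I_2/r)/128$. Combining this with Theorem 2(1) completes the proof. ∎
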